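\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\GSD}{\mathbf{GSD}}

\title{Bounding the Excess Risk of Projected DP-SGD\\ via a Moving Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected DP-SGD lowers the cost of privacy by keeping only the part of each noisy gradient that lies in a subspace computed from public data. Gu, Kamath and Wu bound its excess risk by the error with which that subspace reconstructs the private gradients, and hence by their Gradient Subspace Distance. We give a short, self-contained proof of their theorem. We compare the iterate with a point that starts at the minimizer and is displaced by the discarded part of each gradient. The discarded parts cancel, and the usual calculation for unbiased SGD finishes the proof. The argument uses no smoothness, rank assumption, principal angles or bound on the iterates. It also gains a factor of $L/\sqrt T$ in the reconstruction term of the stated bound, for $T$ steps on an $L$-Lipschitz loss.
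\end{abstract}

\section{Introduction}

Models trained on sensitive data are commonly protected by \emph{differential privacy} (DP)~\cite{DMNS}. The standard training method, DP-SGD~\cite{BST,Abadi}, adds Gaussian noise to all $p$ coordinates of every gradient, so the total noise grows with the size of the model. \emph{Projected DP-SGD}~\cite{ZWB} uses public data to choose a $k$-dimensional subspace at each step and moves only within it. This removes most of the noise, but it also discards part of the gradient and so biases the update.

The main theorem of Gu, Kamath and Wu~\cite[Theorem~4.1]{GKW} measures the cost of this bias. It concerns a convex, $L$-Lipschitz, smooth loss $F$ on $n$ private examples whose population gradient matrix has rank $k$. After $T=\Theta(n^2\epsilon^2)$ steps of size $1/\sqrt T$, the average iterate satisfies
\begin{equation}\label{eq:target}
\E[F(\overline w)]-F(w^*)\le O\!\left(\frac{kL^2}{n\epsilon}\right)+O\big(L\,\E[\Lambda]\big),
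\qquad
\Lambda=\sum_{t=1}^T\frac{\|R_t\|_F}{\sqrt{\sum_i s_{i,t}^2}}.
\end{equation}
Here the $s_{i,t}$ are the singular values of the private gradient matrix at step $t$, and $R_t$ is the part of that matrix outside the public subspace. (We have made explicit the expectation over the random variable $\Lambda$, and that $T$ has order exactly $n^2\epsilon^2$.)

Their argument estimates the discarded gradient through principal angles and inserts the estimate into a convergence theorem of~\cite{ZWB}, which confines the iterates to a ball. Confinement is the usual way to handle bias: when the iterate $w_t$ is compared with $w^*$, the bias gets multiplied by $\|w_t-w^*\|$, and that distance must be controlled. \emph{Can we choose the point of comparison so that this product never appears?} We show that we can. Table~\ref{tab:compare} compares the two arguments.

\begin{table}[h]
\centering
\caption{Ingredients of the two arguments for~\eqref{eq:target}.}
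\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Gu, Kamath and Wu & This paper\\
\midrule
Size of the discarded gradient & principal angles & Cauchy--Schwarz\\
Convergence & imported from \cite[Theorem~5]{ZWB} & one telescoping sum\\
Bounded iterates & part of the setting of \cite{ZWB} & not needed\\
Smoothness and rank $k$ & assumed & not needed\\
Coefficient of $L\,\E[\Lambda]$ & $O(1)$ & $L/\sqrt T$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{enumerate}
\item \textbf{We prove the excess risk bound by cancelling the bias.} The proof of Theorem~\ref{thm:main} starts from the update rule and cites no convergence result. It applies with or without a constraint set.
\item \textbf{We pass to Gradient Subspace Distance (GSD) with one identity.} Lemma~\ref{lem:rec} sharpens the reconstruction lemma of~\cite{GKW} and has a shorter proof.
\item \textbf{We clarify when the sum $\Lambda$ can be replaced by an average.} This is possible on a bounded domain, and impossible in general for the unconstrained algorithm in~\cite{GKW}. Neither fact is used in the proof of~\eqref{eq:target}.
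\end{enumerate}

\section{Related Work}

\paragraph{Pre-conditioning with Public Data}
Zhou, Wu and Banerjee~\cite{ZWB} introduced Projected DP-SGD and analyzed it for public and private data drawn from the same distribution. The bound~\eqref{eq:target} allows arbitrary public data. The only earlier argument for it that we know is the one in~\cite{GKW}, and one step of that argument needs repair. Write $g$ for the mean row of the gradient matrix $G$, and $r$ for its discarded part. The argument bounds both $\|r\|/\|g\|$ and $\|R\|_F/\|G\|_F$ from above by the sine of the largest principal angle, and infers that the first ratio is at most the second. If $G$ has rows $(1,1,0)$ and $(-1,1,0)$ and the public subspace is $\mathrm{span}(e_1,e_3)$, the ratios are $1$ and $1/\sqrt2$. The estimate that this step was meant to deliver is nevertheless true, and is~\eqref{eq:residual} below.

\paragraph{Inexact Gradients}
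Biased SGD on a bounded convex set has a standard analysis; see, for example, Asi et al.~\cite[Appendix~A]{Asi}. On an unbounded domain, Schmidt, Le~Roux and Bach~\cite{SLB} treat smooth problems by first solving a recursion for the distance to the minimizer. G\"osgens and Van~Parys~\cite{GVP} treat nonsmooth problems through performance estimation programs, and show that small adversarial errors can ruin the averaged subgradient method. Our proof needs neither a distance estimate nor such a program.

\paragraph{Virtual Sequences and Moving Comparators}
The device we use is borrowed. It is a form of perturbed iterate analysis~\cite{Mania}, and is closest to the error-corrected sequence in the study of error feedback by Stich, Cordonnier and Jaggi~\cite{SCJ} and Karimireddy et al.~\cite{KRSJ}. Those algorithms store the discarded gradients and add them back later. Projected DP-SGD never adds them back, and we accumulate them only in the analysis, by moving the comparator. The telescoping calculation is classical; it appears, along with regret against moving comparators, in Zinkevich~\cite{Zinkevich}. What we add is the observation that this device proves~\eqref{eq:target} directly.

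\section{Preliminaries}

\paragraph{Notation}
The private examples have differentiable losses $\ell_1,\dots,\ell_n$ on $\R^p$, and $F=\frac1n\sum_i\ell_i$. As in~\cite[Assumption~1]{ZWB}, the loss is \emph{$L$-Lipschitz} if $\|\nabla\ell_i(w)\|\le L$ for all $i$ and $w$. Let $\K\subseteq\R^p$ be closed and convex, and let $P$ be the Euclidean projection onto $\K$, which is a $1$-Lipschitz map. The algorithm in~\cite{GKW} has $\K=\R^p$, so that $P$ is the identity, while~\cite{ZWB} takes a ball for convex problems. Let $w^*$ minimize $F$ over $\K$, let $w_1\in\K$ be the initial point, and put $D=\|w_1-w^*\|$.

\paragraph{Projected DP-SGD}
At step $t$, let $\Pi_t$ be the orthogonal projector onto the top $k$ right singular vectors of the public gradient matrix at $w_t$. Draw $m$ private examples uniformly with replacement. Their gradients at $w_t$ form the rows of $G_t\in\R^{m\times p}$, and $g_t$ is the mean of these rows. With independent noise $z_t\sim\N(0,\sigma^2I_p)$, the update and the output are
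\[
w_{t+1}=P\big(w_t-\eta\,\Pi_t(g_t+z_t)\big),\qquad \overline w=\frac1T\sum_{t=1}^Tw_t .
\]
For $(\epsilon,\delta)$-DP, the noise level prescribed in~\cite[Theorem~1]{ZWB} is
\begin{equation}\label{eq:noise}
\sigma^2=c_2\,\frac{L^2T\ln(1/\delta)}{n^2\epsilon^2}\qquad\text{for }\epsilon\le c_1(m/n)^2T,
\end{equation}
where $c_1,c_2$ are absolute constants. Our analysis holds for every $\sigma$, and we only substitute~\eqref{eq:noise} at the end.

\paragraph{Definition 1 (Reconstruction Error \cite{GKW})}
\textit{Let $s_{1,t}\ge\dots\ge s_{p,t}$ be the singular values of $G_t$, padded with zeros, so that $\sum_is_{i,t}^2=\|G_t\|_F^2$. With the convention $0/0=0$, set}
\[
R_t=G_t(I-\Pi_t),\qquad \rho_t=\frac{\|R_t\|_F}{\|G_t\|_F},\qquad \Lambda=\sum_{t=1}^T\rho_t .
\]

\paragraph{Definition 2 (Gradient Subspace Distance \cite{GKW})}
\textit{Let the columns of $V_t^{priv},V_t^{pub}\in\R^{p\times k}$ be the top $k$ right singular vectors of $G_t$ and of the public gradient matrix. The cosines of the principal angles $\theta_i$ between their spans are the singular values of $(V_t^{pub})^\top V_t^{priv}$, and}
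\[
\GSD_t^2=k-\sum_{i=1}^k\cos^2\theta_i=k-\|\Pi_tV_t^{priv}\|_F^2 .
\]

\section{Excess Risk via a Moving Comparator}

We first bound the excess risk by the reconstruction error, and then bound the reconstruction error by GSD.

\subsection{The Discarded Gradients Cancel}

\begin{theorem}[\textbf{Excess Risk}]\label{thm:main}
Suppose that the loss is $L$-Lipschitz and $F$ is convex. For all $T\ge1$, $\eta>0$ and $\sigma\ge0$, Projected DP-SGD satisfies
\[
\E[F(\overline w)]-F(w^*)\le\frac{D^2}{2\eta T}+\frac{\eta(L^2+k\sigma^2)}{2}+\eta L^2\,\E[\Lambda].
\]
\end{theorem}

\begin{proof}
The discarded gradient $r_t=(I-\Pi_t)g_t$ is the mean of the rows of $R_t$. By Cauchy--Schwarz,
\begin{equation}\label{eq:residual}
\|r_t\|\le\frac{\|R_t\|_F}{\sqrt m}=\rho_t\,\frac{\|G_t\|_F}{\sqrt m}\le L\rho_t .
\end{equation}
Define the comparator by $u_1=w^*$ and $u_{t+1}=P(u_t+\eta r_t)$. It travels a total distance of at most $\eta L\Lambda$, so
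\begin{equation}\label{eq:comparator}
F(u_t)\le F(w^*)+\eta L^2\Lambda\qquad(1\le t\le T).
\end{equation}
Put $h_t=g_t+\Pi_tz_t$. The update reads $w_{t+1}=P(w_t+\eta r_t-\eta h_t)$. Since $P$ is $1$-Lipschitz, the two copies of $\eta r_t$ cancel:
\[
\|w_{t+1}-u_{t+1}\|\le\|w_t-u_t-\eta h_t\| .
\]
Given the steps before $t$, the quantities $w_t,u_t,\Pi_t$ are fixed, and $h_t$ has mean $\nabla F(w_t)$ and second moment at most $L^2+k\sigma^2$. Square, take expectations, and use $\langle\nabla F(w_t),w_t-u_t\rangle\ge F(w_t)-F(u_t)$ to get
\[
2\eta\,\E[F(w_t)-F(u_t)]\le\E\|w_t-u_t\|^2-\E\|w_{t+1}-u_{t+1}\|^2+\eta^2(L^2+k\sigma^2).
\]
Sum over $t$ and divide by $2\eta T$. The theorem follows from~\eqref{eq:comparator} and $F(\overline w)\le\frac1T\sum_tF(w_t)$.
\end{proof}

To read off~\eqref{eq:target}, take $\eta=1/\sqrt T$, which gives
\[
\E[F(\overline w)]-F(w^*)\le\frac{D^2+L^2+k\sigma^2}{2\sqrt T}+\frac{L}{\sqrt T}\cdot L\,\E[\Lambda].
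\]
For $T=\Theta(n^2\epsilon^2)$, equation~\eqref{eq:noise} gives $\sigma^2=O(L^2\ln(1/\delta))$. The first term is then $O(kL^2/(n\epsilon))$, where we treat $D/L$ and $\ln(1/\delta)$ as constants, since~\eqref{eq:target} suppresses both $D$ and $\delta$. The second term is $O(L\,\E[\Lambda])$. Its coefficient is at most $1$ once $T\ge L^2$, and tends to zero as $n\epsilon$ grows. This proves the theorem of Gu, Kamath and Wu.

\paragraph{Using the Whole Private Dataset}
The theorem also holds if $\rho_t$ is computed from all $n$ private gradients while the algorithm still uses minibatches. Take $r_t=(I-\Pi_t)\nabla F(w_t)$ and $h_t=\Pi_t(g_t+z_t)+r_t$. Then~\eqref{eq:residual} holds with $n$ in place of $m$, and $h_t$ has the same conditional mean as before. Its second moment obeys the same bound, because its two summands are orthogonal and $\|r_t\|^2$ is at most the conditional mean of $\|(I-\Pi_t)g_t\|^2$. The rest of the proof is unchanged.

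\subsection{GSD Bounds the Reconstruction Error}

\begin{lemma}[\textbf{Reconstruction Error}]\label{lem:rec}
At every step,
\[
\|R_t\|_F^2\le s_{1,t}^2\,\GSD_t^2+\sum_{i>k}s_{i,t}^2 .
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and write $G^\top G=\sum_is_i^2v_iv_i^\top$ in terms of the right singular vectors. Then
\[
\|R\|_F^2=\sum_{i=1}^ps_i^2\,\|(I-\Pi)v_i\|^2 .
\]
Each factor $\|(I-\Pi)v_i\|^2=1-\|\Pi v_i\|^2$ is at most $1$, and the first $k$ of them sum to $\GSD^2$.
\end{proof}

Taking square roots gives $\|R_t\|_F\le s_{1,t}\GSD_t+\sum_{i>k}s_{i,t}$, which is \cite[Lemma~4.2]{GKW} without its factor $\sqrt2$. When every $G_t$ has rank at most $k$, we obtain $\rho_t\le\GSD_t$, so Theorem~\ref{thm:main} holds with $\sum_t\GSD_t$ in place of $\Lambda$.

\subsection{On a Bounded Domain the Errors Average}

The appendix of~\cite{GKW} restates the theorem with a single ratio $\rho_t$, for an unspecified $t$, in place of the sum. This suggests a bound by the average or the maximum of the $\rho_t$. In the constrained setting of~\cite{ZWB}, both follow from~\eqref{eq:residual} and the standard calculation for biased SGD, which we include for completeness.

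\begin{proposition}[\textbf{Bounded Domain}]\label{prop:bounded}
If $\K$ has diameter $B$, then Theorem~\ref{thm:main} also holds with its last term replaced by $BL\,\E[\Lambda/T]$.
\end{proposition}

\begin{proof}
Keep the comparator at $w^*$. The direction $h_t-r_t=\Pi_t(g_t+z_t)$ has second moment at most $L^2+k\sigma^2$, and $\langle r_t,w_t-w^*\rangle\le BL\rho_t$ by~\eqref{eq:residual}. Expanding $\|w_t-w^*-\eta(h_t-r_t)\|^2$ therefore gives
\[
2\eta\,\E[F(w_t)-F(w^*)]\le\E\|w_t-w^*\|^2-\E\|w_{t+1}-w^*\|^2+\eta^2(L^2+k\sigma^2)+2\eta BL\,\E[\rho_t].
\]
Sum over $t$ as before.
\end{proof}

For $\K=\R^p$, the versions of~\eqref{eq:target} with the average or the maximum are false. Appendix~\ref{app:example} gives smooth, rank-$k$ instances in which $\max_t\rho_t\to0$ while the excess risk stays bounded away from zero.

\section{Limitations and Discussions}

Our bounds concern empirical risk, as in~\cite{ZWB}, and we take the privacy calibration of the algorithm as given. Like~\eqref{eq:target}, they involve the reconstruction errors along the whole trajectory. We do not revisit the separate results of~\cite{GKW} on estimating GSD at initialization.

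On $\R^p$, the constant in $O(L\,\E[\Lambda])$ is absolute when $T\ge L^2$. This restriction costs nothing of substance. If $T<L^2$, the first term of~\eqref{eq:target} is already of order at least $L$, which is the trivial guarantee for a starting point at constant distance from $w^*$. Appendix~\ref{app:example} shows that some relation between $L$ and $T$ is necessary for an absolute constant. The explicit bounds in Theorem~\ref{thm:main} and Proposition~\ref{prop:bounded} hold for all parameters.

\section{Conclusion}

Measured against a comparator that absorbs the discarded gradients, Projected DP-SGD obeys the one-step inequality of unbiased SGD with $k$-dimensional noise. The reconstruction error matters only through the distance that the comparator travels. These two facts give the excess risk theorem of Gu, Kamath and Wu from convexity and the Lipschitz bound alone.

\appendix

\section{Without a Constraint the Errors Need Not Average}\label{app:example}

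This appendix explains why the unconstrained bound is stated with a sum. It plays no part in the proofs above. The objective is a smoothed form of the one in~\cite[Counterexample~2]{KRSJ}. The conclusion parallels~\cite[Lemma~1]{GVP}, except that here the errors come from a fixed public dataset rather than an adversary.

\begin{proposition}[\textbf{Drift}]
Fix $c>0$, and let $T$ be a perfect square that is sufficiently large in terms of $c$. Let $L\ge1$, $\sigma=cL$ and $\eta=1/\sqrt T$, and let $n$ be even. There is an instance with $\K=\R^3$, $k=2$ and $D=1$, in which all losses are convex, $L$-Lipschitz and $2$-smooth and the full private gradient matrix almost surely has rank $2$ at every step, such that
\[
\max_t\rho_t\le\frac{3c}{8}\,T^{-1/4}
\qquad\text{and}\qquad
\E[F(\overline w)]-F(w^*)\ge\frac{c^2L^2}{2048}.
\]
\end{proposition}

\begin{proof}
Put $a=\sigma\sqrt\eta/8$. Let $H$ be the Huber function, with $H(0)=0$ and $H'(s)=\max(-a,\min(s,a))$. It satisfies $H(s)\ge\max(0,\,a|s|-a^2/2)$. For $w=(x,y,q)$, set
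\[
F(w)=H(x-y)+\tfrac12H(x+y),\qquad w^*=0,\qquad w_1=(-1,0,0).
\]
Half of the private examples have loss $F+Lq/2$ and half have loss $F-Lq/2$. The three public examples have losses $\ln(1+e^x)$, $\ln(1+e^y)$ and $q$. All of these are convex and $2$-smooth. They are $L$-Lipschitz for large $T$, since $|\partial_xF|,|\partial_yF|\le3a/2$. The private gradients span a plane whenever $x\ne y$.

The public gradients lie along the three coordinate axes. Comparing their lengths, we see that $\Pi_t$ keeps the coordinate $q$ and the larger of the coordinates $x_t,y_t$. Ties have probability zero. Rows of $R_t$ have norm at most $3a/2$ and rows of $G_t$ have norm at least $L/2$, so $\rho_t\le3a/L$. This is the first claim.

Let $d_t=x_t-y_t$ and $S_t=x_t+y_t$. The derivative of $F$ in the larger coordinate is $\phi_t=|H'(d_t)|+\frac12H'(S_t)\in[-a/2,\,3a/2]$. If $\zeta_t$ is the entry of $z_t$ in that coordinate, then
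\[
S_{t+1}=S_t-\eta(\phi_t+\zeta_t),\qquad d_{t+1}=d_t-\eta\,\mathrm{sign}(d_t)(\phi_t+\zeta_t).
\]
Each $\mathrm{sign}(d_t)\zeta_t$ has law $\N(0,\sigma^2)$ and is independent of the past. Put $N=1/\eta$. For $t>N$, it follows that $d_t$ is within $3a/2$ of $d_{t-N}+Z$, where $Z\sim\N(0,(8a)^2)$ is independent of $d_{t-N}$. Bounding the density of $Z$ gives
\[
\Pr[\,|d_t|<a\,]\le\frac{5a}{8a\sqrt{2\pi}}<\frac14,
\qquad\text{so}\qquad
\E[\phi_t]\ge\frac{3a}4-\frac a2=\frac a4 .
\]
Using $\phi_t\ge-a/2$ for the first $N$ steps, we get $-\E[S_t]\ge\eta(t-1)a/4-3a/4$ for all $t$. Average over $t$ and apply the lower bound on $H$. For $\sqrt T\ge32$, this yields
\[
\E[F(\overline w)]\ge\frac a2\left(\frac{\eta(T-1)a}{8}-\frac{3a}4\right)-\frac{a^2}4
\ge a^2\left(\frac{\sqrt T}{16}-1\right)\ge\frac{a^2\sqrt T}{32}=\frac{\sigma^2}{2048}.\qedhere
\]
\end{proof}

These parameters agree with~\eqref{eq:noise} when $\epsilon=1$, $T=n^2$, $c^2=c_2\ln(1/\delta)$ and $m$ is a large enough constant. Letting $T\to\infty$ with $L$ fixed rules out~\eqref{eq:target} with $\Lambda/T$ or $\max_t\rho_t$ in place of $\Lambda$. Fixing a large $T$ and letting $L\to\infty$ shows, since $L\Lambda\le LT$, that the constants in~\eqref{eq:target} cannot be uniform over all pairs $(L,T)$.

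\end{document}
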